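# The Value of Noise Correlation in Gaussian Relay Channels with a Strong Source-Relay Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much noise correlation is worth in a full-duplex Gaussian relay channel whose relay hears the source well. Fix the two signal-to-noise ratios (SNRs) at the destination, and let $\gamma$ be the ratio of the source-relay SNR to the source-destination SNR. We show that, as $\gamma\to\infty$, the capacity with fully correlated noises exceeds the Decode-and-Forward (DF) rate by $\Theta(\gamma^{-3})$, and that no correlation coefficient gives a larger order. The lower bound needs a new scheme: for large $\gamma$, the Cover–El Gamal and Chong–Motani–Garg combinations of DF with Compress-and-Forward (CF) give exactly the DF rate, even when optimized over all distributions. In the new scheme, the relay starts to reinforce each of many short codewords as soon as it recognizes it, and the destination reads additional information from the starting times. As a consequence, with positive gains and fully correlated noises, DF achieves the capacity only in the degraded case.

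## I. Introduction

The study of relay channels began with van der Meulen [1]. Cover and El Gamal [2] gave the cut-set bound, the DF and CF schemes, and a scheme combining the two, which Chong, Motani and Garg [3] later refined. The cut-set bound has since been improved by Wu, Barnes and Özgür [4] for a Gaussian relay with a digital link to the destination. El Gamal, Gohari and Nair [5] improved it for a wider class, including the Gaussian relay channel with independent noises.

Zhang, Jiang, Goldsmith and Cui [6] allowed the relay and destination noises to have an arbitrary correlation coefficient $\rho_z$. They evaluated the standard schemes and identified the degraded and reversely-degraded values of $\rho_z$. With the relay near the source, they observed numerically that DF, whose rate ignores $\rho_z$, was the best of their schemes. They concluded that such a relay need not exploit the correlation. Zhou and Yu [7] then approximated the capacity to within $\frac12\log_2 3$ bits for every $\rho_z$. For a digital relay link and fully correlated noises, Cover and Kim [8] found the capacity, and Guo, Draper and Yu [9] recently gave a low-complexity scheme attaining it. A digital link, however, allows no coherent transmission, which is the main service that a strong relay provides.

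In this work we determine how accurate the conclusion of [6] is when all codes are allowed. For large $\gamma$ it is exact within the schemes of [2], [3]. It is not exact for the capacity: at $\rho_z=\pm1$, a scheme that we call *list-and-forward* gains order $\gamma^{-3}$. We prove that no code gains a larger order, at any $\rho_z$. In comparison, at $\rho_z=\pm1$ the cut-set bound leaves a gap of order $\gamma^{-1}$, and the bound in [5, Corollary 1] leaves a gap of order at least $\gamma^{-2}$.

Several earlier ideas enter the scheme. From [8] comes the principle that a destination sharing the relay's noise profits from a fine description of the relay's observation. Relays with random starting times appear in dynamic DF [10], and information is carried by a half-duplex schedule in [11]. Threshold stopping avoids the square-root penalty of short codes, as in [12], and stacks of low-power layers are used in [13]. Here the relay does not choose its timing. The timing is a by-product of decoding, which the source steers at little cost. The upper bound uses an entropy continuity argument in the style of Polyanskiy and Wu [14].

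Section II gives the model, and Section III states the bounds. Section IV constructs list-and-forward. Section V gives numerical values, and Section VI concludes. The longer proofs are in two appendices.

## II. Channel Model

We use the full-duplex model of [6], with positive link gains, normalized gains $\gamma_{21},\gamma_{31},\gamma_{32}$, and powers $P_1,P_2>0$. Put
$$P=\gamma_{31}P_1,\qquad Q=\gamma_{32}P_2,\qquad \gamma=\gamma_{21}/\gamma_{31},\qquad a=\sqrt\gamma .$$
After rescaling, the relay and the destination receive
$$Y_{1,i}=aX_{1,i}+Z_{1,i},\qquad Y_i=X_{1,i}+X_{2,i}+Z_i. \tag{1}$$
The pairs $(Z_{1,i},Z_i)$ are i.i.d. centered Gaussian, with unit variances and correlation $\rho_z$. The sequence $X_1^n$ is a function of the message, and $X_{2,i}$ is a function of $Y_1^{i-1}$. With $\|A\|^2=\frac1n\sum_i\mathbb EA_i^2$, the power constraints are $\|X_1\|^2\le P$ and $\|X_2\|^2\le Q$. We denote the capacity by $C(\rho_z)$. Rates are in nats, and $\Gamma(x)=\frac12\ln(1+x)$.

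The DF rate [2], [6] is
$$R_{\rm df}=\max_{0\le D\le P}\min\{\Gamma(\gamma D),\Gamma(T(D))\},\qquad T(D)=P+Q+2\sqrt{(P-D)Q}. \tag{2}$$
We call the relay *strong* if $\gamma>1+Q/P$. Otherwise $R_{\rm df}=\Gamma(\gamma P)$. For a strong relay, let $D_0\in(0,P)$ solve $\gamma D_0=T(D_0)$, and define
$$\Lambda=1+\gamma D_0,\qquad c=\sqrt{Q/(P-D_0)}. \tag{3}$$
Then $R_{\rm df}=\frac12\ln\Lambda$. As $\gamma$ increases, $D_0$ and $c$ decrease, and $\Lambda\le1+T(0)$.

**Lemma 1.** *For a strong relay and any inputs meeting the power constraints,*
$$\Gamma(\|X_1+X_2\|^2)\le R_{\rm df}+\frac{c}{2\Lambda}\left(D_0-\|X_1-X_2/c\|^2\right). \tag{4}$$

*Proof.* We have
$$\|X_1+X_2\|^2=(1+c)\|X_1\|^2+(1+1/c)\|X_2\|^2-c\|X_1-X_2/c\|^2$$
and $(1+c)P+(1+1/c)Q=T(D_0)+cD_0$. Now bound $\Gamma$ by its tangent at $T(D_0)$. ∎

## III. Capacity Upper Bound and Achievable Rates

### A. Combining Decode-and-Forward with Compress-and-Forward

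The sequential backward decoding rate of [3] is
$$R_{\rm mix}=\sup\min\left\{\begin{array}{l}I(U;Y_1|X_2,V)+I(X_1;Y,\hat Y_1|X_2,U),\\ I(X_1,X_2;Y)-I(\hat Y_1;Y_1|U,X_1,X_2,Y)\end{array}\right\}. \tag{5}$$
The supremum is over all $p(v)p(u|v)p(x_1|u)p(x_2|v)p(\hat y_1|y_1,u,x_2)$ that meet the power constraints and satisfy $I(\hat Y_1;Y_1|U,X_2,Y)\le I(X_2;Y|U,V)$. The rate of [2, Theorem 7] has the smaller quantity $I(X_2;Y|V)$ in this constraint, so it lies between $R_{\rm df}$ and $R_{\rm mix}$.

**Proposition 1 (The combined schemes reduce to DF).** *If the relay is strong and $\gamma\ge c^2\Lambda$, then $R_{\rm mix}=R_{\rm df}$ for every $\rho_z\in[-1,1]$.*

*Proof.* Fix a feasible distribution, with rate $R_{\rm df}+g$. Let $D=\mathbb E\,{\rm Var}(X_1|V)$ and $Q'=\mathbb E\,{\rm Var}(X_2|V)$. Data processing and the constraint give
$$I(X_1;\hat Y_1|U,X_2,Y)\le I(X_2;Y|U,V)\le Q'/2.$$
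Since $\gamma>1$, we also have $I(X_1;Y|X_2,U)\le I(X_1;Y_1|U,V)$. The first term in (5) is therefore at most $I(X_1;Y_1|V)+Q'/2\le\Gamma(\gamma D)+Q'/2$.

The inputs are independent given $V$, so $\mathbb E(X_1-X_2/c)^2\ge D+Q'/c^2$. Concavity of $\Gamma$ and Lemma 1 now give
$$g\le\frac{\gamma(D-D_0)}{2\Lambda}+\frac{Q'}2,\qquad g\le\frac{c(D_0-D-Q'/c^2)}{2\Lambda}.$$
Adding $\gamma/c$ times the second inequality to the first yields $(1+\gamma/c)g\le\frac{Q'}2\left(1-\frac{\gamma}{c^2\Lambda}\right)\le0$. ∎

### B. Upper Bound

**Theorem 1 (Upper bound for every correlation).** *Let the relay be strong, put $\Psi=60c^2\Lambda$, and suppose that $\sqrt\gamma>2+\sqrt\Psi$. Then, for every $\rho_z\in[-1,1]$,*
$$C(\rho_z)\le R_{\rm df}+\frac{c}{2(\gamma+c)}\left(\frac{\Psi}{(\sqrt\gamma-2)^2-\Psi}\right)^2. \tag{6}$$

The proof is in Appendix A, and its outline is as follows. To beat DF, the relay must transmit a nearly optimal prediction of its next observation. We show that such a prediction can be approximately reproduced from a perturbed copy of the past observations. A destination given the relay's guess of the message can build such a copy. It can then anticipate the relay, and so learns little more from it.

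*Remark 1.* At $\rho_z=\pm1$ the cut-set bound for a strong relay is $\Gamma(T(0))=R_{\rm df}+\Theta(\gamma^{-1})$. The bound in [5, Corollary 1] is at least
$$\max_{D\le D_0}\min\{\Gamma(\gamma D)+\Gamma(QD/P),\ \Gamma(T(D))\}=R_{\rm df}+\Theta(\gamma^{-2}). \tag{7}$$
To see this, take Gaussian inputs with ${\rm Var}(X_1|X_2)=D$, and choose the auxiliaries there as $U=X_1$ and $V=Y_1$ plus independent Gaussian noise. As the variance of that noise varies, $\xi=h(Y|V,X_2)-h(Y_1|V,X_2)$ takes every nonnegative value. The objective equals $\Gamma(\gamma D)+\xi$. The constraints hold when $\xi\le\Gamma(QD/P)$ and $\xi\le\Gamma(T(D))-\Gamma(\gamma D)$.

### C. List-and-Forward

**Theorem 2 (Achievable rate with fully correlated noises).** *For every $P,Q>0$ and $\gamma_0>1+Q/P$, there is $K_1>0$ such that*
$$C(\pm1)\ge R_{\rm df}+K_1\gamma^{-3}\qquad\text{for all }\gamma\ge\gamma_0.$$

The proof is given in Section IV and Appendix B.

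*Remark 2.* The exponent has the following informal explanation. The relay recognizes a codeword of $k$ nats after collecting energy about $2k$, with fluctuations of order $\sqrt k$ caused by its noise. Let the source change the codeword's amplitude by a relative amount $\theta/\sqrt k$, where $|\theta|\le1$. This costs $O(1)$ nats and moves the recognition point by order $\theta\sqrt k$.

The destination can subtract the effect of the noise. It sees the relay switch on at a power lower by a factor of order $\gamma$, so it locates the recognition point to within order $\gamma$. Once $\sqrt k$ is a large multiple of $\gamma$, it learns more about $\theta$ than was paid. There is room for order $1/k\asymp\gamma^{-2}$ such codewords per channel use. By (2), each nat that bypasses the relay's decoder raises the overall rate by order $1/\gamma$.

### D. The Value of Noise Correlation

**Theorem 3 (Exact order of the gain).** *For every $P,Q>0$ and $\gamma_0>1+Q/P$, there are $K_1,K_2>0$ such that, for all $\gamma\ge\gamma_0$,*
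$$K_1\gamma^{-3}\le C(\pm1)-R_{\rm df}\le\sup_{\rho_z}C(\rho_z)-R_{\rm df}\le K_2\gamma^{-3}.$$

*Proof.* The lower bound is Theorem 2. Since $c$ and $\Lambda$ are bounded for $\gamma\ge\gamma_0$, Theorem 1 gives the upper bound for large $\gamma$. On the remaining bounded interval, use $C(\rho_z)\le\Gamma(T(0))$. ∎

**Theorem 4 (DF is suboptimal at full correlation).** *Let $P,Q,\gamma>0$ and $\rho_z=\pm1$. Then $C(\rho_z)=R_{\rm df}$ if and only if $\rho_z=\gamma=1$. For each channel with a strong relay, $C(\rho_z)>R_{\rm df}$ also holds whenever $|\rho_z|$ is sufficiently close to $1$.*

*Proof.* If $\rho_z=\gamma=1$, the channel is degraded and DF is optimal [2]. In all other cases with $\rho_z=\pm1$, CF achieves $\Gamma(P+Q)$ [6, Proposition 5]. This exceeds $R_{\rm df}$ if $\gamma P<P+Q$. If $\gamma P>P+Q$, apply Theorem 2.

If $\gamma P=P+Q$, fix $0<x<\min\{P,Q\}$. Use CF with powers $(P-x,Q+x)$ for half the time and DF with powers $(P+x,Q-x)$ for the other half. The first rate is $\Gamma(P+Q)=R_{\rm df}$. The second is strictly larger, because with those powers the relay is strong.

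For the last claim, keep the frame of Section IV fixed and write $Z=\rho_zZ_1+\sqrt{1-\rho_z^2}\,Z'$. In Lemma 2 below only $Y^N$ depends on $\rho_z$, and it converges almost surely as $\rho_z\to\pm1$. The claim follows from the lower semicontinuity of mutual information. ∎

## IV. Construction of List-and-Forward

### A. Coding over Frames

A *frame* of length $N$ consists of:

- independent random vectors $\Omega$, $U_1,\dots,U_S$ and $\boldsymbol\theta$;
- deadlines $n_1\le\dots\le n_S\le N$;
- a source signal $X_1^N$ that is a function of $(\Omega,U,\boldsymbol\theta)$, where $U=U^S$;
- relay symbols $X_{2,i}$ that are functions of $\Omega$, $Y_1^{i-1}$, and those $U_s$ with $n_s<i$.

Both signals must meet the power constraints.

**Lemma 2.** *For every frame and every $\rho_z$,*
$$NC(\rho_z)\ge\min\Big\{\sum_sI(U_s;Y_1^{n_s}|\Omega,U^{s-1})+I(\boldsymbol\theta;Y^N|\Omega,U),\ \ I(\Omega,U,\boldsymbol\theta;Y^N)\Big\}. \tag{8}$$

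*Proof.* We use block Markov coding with backward decoding [15]. A block interleaves $n$ frames: all their first symbols are sent, then all their second symbols, and so on. It carries messages $\mathbf m=(m_1,\dots,m_S)$ and $m'$, of rates $R_1,\dots,R_S$ and $R'$ per frame. Let $\mathbf m^-$ be the value of $\mathbf m$ in the previous block. For each block, draw independent codewords $\Omega^n(\mathbf m^-)$, $U_s^n(\mathbf m^-,m_s)$ and $\boldsymbol\theta^n(\mathbf m^-,m')$ with i.i.d. entries. All decoders use threshold tests on information densities.

The relay knows $\mathbf m^-$ and decodes $m_s$ after stage $n_s$. This succeeds with high probability if $R_s<I(U_s;Y_1^{n_s}|\Omega,U^{s-1})$. When its decisions are correct, the output agrees with that of the memoryless channel $(\Omega,U,\boldsymbol\theta)\to Y^N$.

The destination knows $\mathbf m$ from the next block, or because it is fixed in the last block, and seeks $(\mathbf m^-,m')$. A wrong $\mathbf m^-$ makes all codewords independent of the output. Hence it suffices that
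$$\sum_sR_s+R'<I(\Omega,U,\boldsymbol\theta;Y^N),\qquad R'<I(\boldsymbol\theta;Y^N|\Omega,U).$$

To enforce the power constraints, append $o(n)$ idle slots and silence any node about to exceed its energy budget. By the law of large numbers, this adds a vanishing error probability. Let $n$, and then the number of blocks, tend to infinity. ∎

### B. The Frame

Fix $\gamma\ge\gamma_0$, $\rho_z=\pm1$ and $D\in[D_0/2,D_0]$. Here and in Appendix B, the constants in $O(\cdot)$ depend only on $P,Q,\gamma_0$. The parameter $\zeta>0$ is sufficiently small in terms of these three numbers. Set
$$k=\lceil\gamma^2\zeta^{-6}\rceil,\quad\epsilon=k^{-1/2},\quad m=\lfloor\zeta^2k\rfloor,\quad L=8k^2,\quad M=\lceil e^k\rceil,\quad N=L^m.$$

*1) Slots and lines.* Label the slots by $(t_1,\dots,t_m)\in\{1,\dots,L\}^m$, in the order in which $t_1$ varies fastest and $t_m$ slowest. A *$j$-line* is a set of $L$ slots in which only $t_j$ varies. There are $\kappa N$ lines in all, where
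$$\kappa=m/L,\qquad\frac{\zeta^8}{32\gamma^2}\le\kappa\le\zeta^2. \tag{9}$$

Each line carries an index uniform on $\{1,\dots,M\}$ and a number uniform on $[-1,1]$. In a given slot, we write $(W_j,\theta_j)$ for the pair carried by the $j$-line through it. Each slot also has its own standard Gaussian variables $W_0$, $G_0$ and $G_j(w)$, for $1\le j\le m$ and $0\le w\le M$. All these variables are independent.

The vector $\Omega$ collects all the $G$'s, and $\boldsymbol\theta$ collects all the $\theta$'s. The $U_s$ are the $W$'s. The deadline of $W_0$ is its own slot, and that of an index is the last slot of its line. Ties are ordered by increasing $j$.

*2) Lists.* In each slot the relay holds a list $\mathcal L_j\subseteq\{1,\dots,M\}$ of candidates for $W_j$. For $j\ge1$, define
$$A_j=\epsilon G_j(W_j),\qquad B_j=\epsilon^2\Big(\theta_jG_j(W_j)+\sqrt{1-\theta_j^2}\,G_j(0)\Big),\qquad F_j=\epsilon\sum_{w\in\mathcal L_j}G_j(w).$$
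These are the codeword symbol, its perturbation, and the relay's estimate. The term in $G_j(0)$ makes the law of $B_j$ independent of $\theta_j$. Put $A_0=\alpha W_0$, with $\alpha$ chosen below, and $B_0=0$. For $0\le j\le m$, let
$$\nu_j=Z_1+\sum_{i<j}B_i+\sum_{i>j}(A_i+B_i-F_i),\qquad y_j=A_j+B_j+\nu_j,\qquad v_j=\mathbb E\nu_j^2.$$

On a $j$-line, the score of $w$ after $t$ slots is
$$\ell_w(t)=\sum_{\text{first }t\text{ slots}}\Big(\lambda G_j(w)y_j-\tfrac12\lambda^2y_j^2\Big),\qquad\lambda=\epsilon/v_j. \tag{10}$$
The list in the $t$th slot of the line is $\mathcal L_j=\{w\ge1:\ell_w(t-1)\ge k\}$. This defines the lists successively for $j=m,m-1,\dots,1$.

*3) Channel inputs.* The source and the relay send
$$X_1=\beta G_0+\frac1a\sum_{j\ge0}(A_j+B_j),\qquad X_2=b\hat X,\qquad\hat X=\beta G_0+\frac1a\sum_{j\ge1}F_j.$$
In each slot, choose $\alpha^2=1+\gamma D-v_0$. Then choose $\beta,b>0$ so that $\mathbb EX_1^2=P$ and $\mathbb EX_2^2=Q$. Lemma 3 shows that these choices are possible. Since $a(X_1-\hat X)=y_0-Z_1$, we have $\mathbb E(X_1-\hat X)^2=D$.

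The relay obtains $y_j$ from
$$y_j=Y_1-a\beta G_0-\sum_{0\le i<j}A_i-\sum_{i>j}F_i.$$
For $i<j$, an $i$-line through one slot of a $j$-line ends before the next slot of that $j$-line. The relay rule is therefore admissible. Likewise, if $U_s$ is the index of a $j$-line, the values of $y_j$ on that line are functions of $(\Omega,Y_1^{n_s},U^{s-1})$. The same holds for $y_0$ when $U_s=W_0$.

### C. The Achievable Rate

The *history* of a slot consists of the pairs carried by all lines, together with all Gaussian variables and noises of earlier slots. It determines the current lists. Given the history, the signals in the slot are centered and jointly Gaussian.

Let $\chi_j=\mathbf 1\{W_j\notin\mathcal L_j\}$ and $\phi_j=|\mathcal L_j\setminus\{W_j\}|$. The conditional variance of $A_j+B_j-F_j$ is
$$r_j=\epsilon^2\big(\phi_j+(1+2\epsilon\theta_j)\chi_j\big)+\epsilon^4, \tag{11}$$
and that of $\nu_j$ is
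$$1+(j-1)^+\epsilon^4+\sum_{i>j}r_i. \tag{12}$$
The next two lemmas are proved in Appendix B.

**Lemma 3.**

(a) *Along a $j$-line, the pairs $(Z_1,\nu_j)$ are i.i.d. and independent of the line's own variables $W_j,\theta_j,G_j(\cdot)$. In particular, $v_j$ is constant on the line.*

(b) *In each slot, the triples $(\theta_j,\chi_j,\phi_j)$, $1\le j\le m$, are independent.*

(c) *We have $\mathbb E\phi_j^2\le2$, $1\le v_j\le1+3\zeta^2$ and $\mathbb E\nu_j^4=O(1)$. The numbers $\alpha,\beta,b$ exist, and both $b$ and $1/b$ are $O(1)$.*

**Lemma 4.** *For every $j$-line, with $y_j^L$ denoting the values of $y_j$ on it:*

(a) $\sum_{\text{line}}\mathbb Er_j\le2v_jk+O(1)$;

(b) $I(W_j;y_j^L,\Omega)\ge k-O(1)$;

(c) $I(\theta_j;Y^N|\Omega,U)\ge\ln(1/\zeta)-O(1)$.

*Proof of Theorem 2.* By (12), $v_{j-1}\le v_j+\mathbb Er_j$ and $v_m\le1+8\kappa$. Thus $\frac12\ln v_0\le4\kappa+\sum_j\mathbb Er_j/(2v_j)$ in every slot. Summing over the slots and using Lemma 4(a),
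$$\sum_{\text{slots}}\tfrac12\ln v_0\le\kappa N(k+O(1)).$$
The symbol $W_0$ is Gaussian and independent of $\nu_0$, so $I(W_0;y_0)\ge\Gamma(\alpha^2/v_0)=\Gamma(\gamma D)-\frac12\ln v_0$. By Lemma 4(b), the indices contribute a further $\kappa N(k-O(1))$, and the terms in $k$ cancel. The $\theta$'s are independent, so the bounds of Lemma 4(c) add. The first term in (8) is therefore at least
$$N\big[\Gamma(\gamma D)+\kappa(\ln(1/\zeta)-O(1))\big]. \tag{13}$$

We turn to the second term. Given $(\Omega,U,\boldsymbol\theta)$, the past outputs determine the past noises recursively, since $Z=\rho_zZ_1$. They therefore determine the next relay symbol, and $h(Y^N|\Omega,U,\boldsymbol\theta)=\frac N2\ln2\pi e$.

Given the history, $Y$ is Gaussian with variance
$$\Sigma=1+(1+b)^2\beta^2+\gamma^{-1}\Big(\alpha^2+\sum_{j\ge1} s_j\Big),$$
where
$$s_j=\big(\epsilon+\epsilon^2\theta_j+b\epsilon(1-\chi_j)\big)^2+\epsilon^4(1-\theta_j^2)+b^2\epsilon^2\phi_j.$$
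By Lemma 3, ${\rm Var}\,\Sigma=O(m\epsilon^4/\gamma^2)=O(\kappa/\gamma^2)$. Moreover,
$$2\mathbb EX_1\hat X=P-D+\mathbb E\hat X^2\ge2\sqrt{(P-D)\mathbb E\hat X^2},$$
so $\mathbb E\Sigma\ge1+T(D)$. As $\Sigma\ge1$, we have $\mathbb E\ln\Sigma\ge\ln\mathbb E\Sigma-\frac12{\rm Var}\,\Sigma$. Conditioning each output on its history now shows that the second term in (8) is at least
$$N\big[\Gamma(T(D))-O(\kappa/\gamma^2)\big]. \tag{14}$$

Let $C_1$ bound the constants in (13) and (14). The function $\Gamma(T(D))$ decreases at rate at least $c_0=\sqrt{Q/P}/(2+2T(0))$. Put $C_2=(C_1+1)/c_0$ and $D=D_0-C_2\kappa/\gamma$. Since $\gamma D_0\ge P+Q$, this lies in $[D_0/2,D_0]$ for small $\zeta$. Lemma 2 gives
$$C(\pm1)-R_{\rm df}\ge\min\big\{\kappa(\ln(1/\zeta)-C_1-C_2/2),\ \kappa/\gamma\big\}.$$
Fix $\zeta$ so small that $\ln(1/\zeta)\ge C_1+C_2/2+1$. By (9), the theorem holds with $K_1=\zeta^8/32$. ∎

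## V. Numerical Results

Consider the line geometry of [6], with the relay at distance $d$ from the source, so that $P=1$, $Q=(1-d)^{-2}$ and $\gamma=d^{-2}$.

At $d=1/4$ we have $\gamma=16$ and $c^2\Lambda\approx15.47$. Proposition 1 and Theorem 2 then give $C(\pm1)>R_{\rm mix}=R_{\rm df}$. This is an explicit Gaussian channel on which (5), optimized over all distributions, is strictly below the capacity.

The table shows by how much three expressions exceed $R_{\rm df}$ at $\rho_z=\pm1$, in nats.

| $d$ | Cut-set bound | Expression (7) | Theorem 1 |
|---|---|---|---|
| $10^{-2}$ | $4.0\times10^{-5}$ | $2.1\times10^{-8}$ | $5.6\times10^{-8}$ |
| $10^{-3}$ | $4.0\times10^{-7}$ | $2.0\times10^{-12}$ | $4.6\times10^{-14}$ |
| $10^{-4}$ | $4.0\times10^{-9}$ | $2.0\times10^{-16}$ | $4.5\times10^{-20}$ |

We have not optimized constants. Theorem 1 falls below (7) only for small $d$, and the gain guaranteed by Theorem 2 is too small for practical use.

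## VI. Conclusion

For a full-duplex Gaussian relay channel with fixed SNRs at the destination, the largest gain over DF that any noise correlation allows is $\Theta(\gamma^{-3})$ as $\gamma\to\infty$. Both signs of full correlation attain this order. The gain is obtained from the times at which the relay decodes, and for large $\gamma$ the combined schemes of [2], [3] obtain none of it. We have not determined the leading constant, or how close $|\rho_z|$ must be to $1$ for the gain to persist.

## Appendix A: Proof of Theorem 1

All vectors below have finite second moments. Write $\omega(x)=x+x^2/2$.

**Lemma 5.** *Let $B$ and $f(A)$ take values in $\mathbb R^n$, and let $A'$ be a conditionally independent copy of $A$ given $(B,S)$. If $I(A;B|S)<\infty$, then for $v>0$,*
$$\frac{\mathbb E|f(A)-f(A')|^2}{8v}\le I(A;B|S)-I(A;A'|S)+\mathbb E\,{\rm KL}\big(P_{B|A,S}\,\big\|\,\mathcal N(f(A),vI)\big).$$

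*Proof.* The difference of the two informations equals $I(A';B|A,S)$. Hence the right side equals $\mathbb E\,{\rm KL}(P_{B|A,A',S}\|\mathcal N(f(A),vI))$. This is at least $\mathbb E|\bar B-f(A)|^2/(2v)$, where $\bar B=\mathbb E[B|A,A',S]$. By symmetry, $\bar B$ is equally far from $f(A)$ and $f(A')$ in mean square. Therefore $\mathbb E|f(A)-f(A')|^2\le4\mathbb E|\bar B-f(A)|^2$. ∎

**Lemma 6.** *Let $B=A+G\in\mathbb R^n$, with $G$ standard Gaussian and independent of $(A,S)$. Let $u$ be any random vector, and let $G'$ be standard Gaussian and independent of everything else. For $s\ge0$,*
$$h(B+u+\sqrt s\,G'|S)\le h(B|S)+n\,\omega(\|u\|)+ns/2.$$

*Proof.* Let $\varphi=-\ln p_{B|S}$. Its Hessian is $I-{\rm Cov}(A|B,S)\preceq I$, and $\nabla\varphi(B)=\mathbb E[G|B,S]$ has second moment at most $n$. The left side is at most $\mathbb E\varphi(B+u+\sqrt s\,G')$. Apply Taylor's inequality at $B$ and the Cauchy–Schwarz inequality. ∎

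Fix a code of length $n$ with message $W$, and let $g=\frac1nI(W;Y^n)-R_{\rm df}$. By Fano's inequality it suffices to bound $g$, and we may assume $g>0$.

*Step 1: The relay's prediction.* Put $F=aX_2/c$ and $\bar D=\|X_1-X_2/c\|^2$. Since $I(W;Y^n)\le n\Gamma(\|X_1+X_2\|^2)$, Lemma 1 gives $g\le c(D_0-\bar D)/(2\Lambda)$. In particular $\bar D<D_0$. Define
$$h_1=\tfrac1nh(Y_1^n),\qquad\eta=\tfrac12\ln(2\pi\Lambda)+\frac{1+\gamma\bar D}{2\Lambda}-h_1.$$
Then $\eta\ge0$, because $F_i$ is a function of $Y_1^{i-1}$ and $\|Y_1-F\|^2=1+\gamma\bar D$. Using $\frac1nI(W;Y_1^n)=h_1-\frac12\ln2\pi e$, we obtain
$$\delta:=\frac{I(W;Y^n)-I(W;Y_1^n)}n=g+\frac{\gamma(D_0-\bar D)}{2\Lambda}+\eta\ge\Big(1+\frac\gamma c\Big)g+\eta. \tag{15}$$

*Step 2: Side information.* Send $X_1^n$ through an independent copy of the source-relay channel, and draw $W'$ from the posterior law of $W$ given that output. Let $X_1'$ be the codeword of $W'$, and let $e=a(X_1'-X_1)$. Lemma 5 with $v=1$ gives
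$$I(W;W')\le I(W;Y_1^n)-n\|e\|^2/8.$$

The sequence $Z^\perp=Z_1-\rho_zZ$ is independent of $Z$. Define
$$\mathcal F_i=(W',Y^{i-1},(Z^\perp)^{i-1}),\qquad\tilde F_i=\mathbb E[F_i|\mathcal F_i],\qquad\tilde Y_i=X_{1,i}'+c\tilde F_i/a.$$
Then $Y-\tilde Y=w+Z$, where
$$aw=c(F-\tilde F)-e. \tag{16}$$
Put $x=\|w\|$. As $Z_i^\perp$ is independent of $(W,\mathcal F_i,Y_i)$,
$$I(W;Y^n|W')\le I(W;Y^n,(Z^\perp)^n|W')=\sum_iI(W;Y_i|\mathcal F_i)\le\sum_i\Gamma(\mathbb Ew_i^2)\le nx^2/2.$$
Together with $I(W;Y^n)\le I(W;W')+I(W;Y^n|W')$, this gives $\delta+\|e\|^2/8\le x^2/2$. By (15),
$$x>0,\qquad\eta\le x^2/2,\qquad\|e\|\le2x,\qquad g\le\frac{cx^2}{2(\gamma+c)}. \tag{17}$$

*Step 3: Reproducing the prediction.* Let $G,G'$ be fresh independent standard Gaussian sequences, and let $s=4x$. Put $u=e+\rho_zw$, so that $\|u\|\le3x$. Define
$$J_i=aX_{1,i}'+\rho_z(Y_i-\tilde Y_i)+Z_i^\perp+\sqrt s\,G_i'=Y_{1,i}+u_i+\sqrt s\,G_i',\qquad B_i=aX_{1,i}'+G_i.$$
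The pair $(B_i,J^{i-1})$ is a function of $\mathcal F_i$ and independent noise. It therefore estimates $F_i$ no better than $\tilde F_i$ does. Apply Lemma 5 with $f(A)=A=F_i$, $B=B_i$, $S=J^{i-1}$ and $v=\Lambda$. The mean square difference there is twice the minimum mean square error. Dropping the negative term and averaging over $i$ gives
$$\frac{\|F-\tilde F\|^2}{4\Lambda}\le\frac1n\sum_i\big[h(B_i|J^{i-1})-2h(B_i|F_i,J^{i-1})\big]+\tfrac12\ln(2\pi\Lambda)+\frac{\|B-F\|^2}{2\Lambda}. \tag{18}$$
We bound the three parts of the right side.

First, $(B_i+\rho_zw_i,J^{i-1})$ has the law of $(Y_{1,i}+u_i,J^{i-1})$, and adding $\sqrt s\,G_i'$ cannot decrease entropy. We use Lemma 6 symbol by symbol, with Cauchy–Schwarz over $i$, and then for the whole sequence:
$$\frac1n\sum_ih(B_i|J^{i-1})\le\frac1nh(J^n)+\omega(x)\le h_1+\omega(3x)+\frac s2+\omega(x).$$

Second, $B_i-e_i$ and $Y_{1,i}$ have the same law given $(Y_1^{i-1},J^{i-1})$, and $F_i$ is a function of $Y_1^{i-1}$. Lemma 6 gives
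$$\frac1n\sum_ih(B_i|F_i,J^{i-1})\ge\frac1n\sum_ih(Y_{1,i}|Y_1^{i-1},J^{i-1})-\omega(2x).$$
By the chain rule, the last sum equals
$$h(Y_1^n)+h(J^n|Y_1^n)-\sum_ih(J_i|Y_1^i,J^{i-1})\ge nh_1+\frac n2\ln\frac{s}{s+9x^2}\ge nh_1-\frac{9nx^2}{2s}.$$

Third, $\|B-F\|^2\le1+(\sqrt{\gamma\bar D}+2x)^2$, where $\gamma\bar D\le\Lambda$ and $\Lambda\ge1$. The last two terms of (18) thus total at most $h_1+\eta+\omega(2x)$.

On substitution $h_1$ cancels, and we are left with
$$\frac{\|F-\tilde F\|^2}{4\Lambda}\le\omega(x)+3\omega(2x)+\omega(3x)+\eta+\frac s2+\frac{9x^2}s\le15(x+x^2).$$

*Step 4: Conclusion.* By (16) and (17), $(a-2)x\le c\|F-\tilde F\|$. Hence $(a-2)^2x^2\le\Psi(x+x^2)$, that is, $x\le\Psi/((a-2)^2-\Psi)$. Inserting this into (17) proves (6). ∎

## Appendix B: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* (a) Fix a $j$-line. The *slice* of a slot $\mathbf t$ on it is the set of slots that agree with $\mathbf t$ in coordinates $1,\dots,j$. The $L$ slices are disjoint, and each meets the line in one slot. The *data* of the slice of $\mathbf t$ are:

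- for $i>j$, the pairs carried by its $i$-lines and the variables $G_i(\cdot)$ of its slots;
- the noises $Z_1$ of its slots;
- for $1\le i\le j$, the values of $B_i$ in its slots, except for $B_j$ at $\mathbf t$.

Given all the pairs, every $B_i$ has law $\mathcal N(0,\epsilon^4)$, and different ones use disjoint sets of Gaussian variables. Hence the data of the $L$ slices are i.i.d. and independent of the line's own variables.

We now use downward induction on $j$, with the hypothesis that each $v_i$ with $i>j$ depends only on $t_{i+1},\dots,t_m$. For $i>j$, a list $\mathcal L_i$ uses only earlier slots of its line, which lie in the same slice. Thus these lists at $\mathbf t$, and with them $\nu_j$, are functions of the data of the slice. By the hypothesis, these functions do not depend on $t_1,\dots,t_j$. This proves (a) and continues the induction.

(b) The $j$th triple at $\mathbf t$ is a function of the line's own variables and the data of the slices of its earlier slots. The triples with $i>j$ are functions of the data of the slice of $\mathbf t$. So each triple is independent of the collection of those with larger index.

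(c) Condition on $W_j$ and $y_j^L$. By (a), the scores of the wrong indices are independent and satisfy $\mathbb Ee^{\ell_w(t)}=1$. Thus $\phi_j$ is conditionally binomial with mean at most $(M-1)e^{-k}\le1$, and $\mathbb E\phi_j^2\le2$. By (11), $\mathbb Er_j\le3\epsilon^2$ and $\mathbb Er_j^2=O(\epsilon^4)$. Since $m\epsilon^2\le\zeta^2$, the moment bounds on $\nu_j$ follow from (12).

Finally,
$$P/2-3\zeta^2\le\alpha^2\le\gamma D,\qquad P-D-2\zeta^2\le\beta^2\le P,\qquad\beta^2\le\mathbb E\hat X^2\le\beta^2+2\zeta^2.$$
As $P-D\ge P-D_0$ is bounded away from zero for $\gamma\ge\gamma_0$, the remaining claims follow. ∎

For Lemma 4 we use the renewal bound of Stone [16]; see also Daley [17]. Let $S_t$ be a random walk with $S_0=0$ and i.i.d. steps $\xi$ of mean $\mu>0$ and finite variance. Then
$$\sum_{t\ge0}\Pr(S_t\le x)\le\frac x\mu+\frac{3\mathbb E\xi^2}{\mu^2},\qquad x\ge0. \tag{19}$$

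*Proof of Lemma 4.* Fix a line, drop the subscript $j$, and number its slots by $t$. Write $G_t$ for $G_j(W_j)$ in slot $t$, and $\ell(t)$ for the score of the true index. Given $\theta$, Lemma 3 shows that $\ell$ is a random walk. Since $\mathbb E[G_ty_t|\theta]=\epsilon+\epsilon^2\theta$ and $\mathbb E[y_t^2|\theta]=v+O(\epsilon^2)$, its steps have mean
$$\mu_\theta=\bar\mu\big(1+2\epsilon\theta+O(\epsilon^2)\big),\qquad\bar\mu=\frac1{2vk}. \tag{20}$$
Their second moment is $O(\epsilon^2)$. We may assume $v\le5/4$.

(a) By (19), $\sum_t\mathbb E[\chi_t|\theta]\le k/\mu_\theta+O(k)$.

For a wrong index $w$, tilt the law by $e^{\ell_w(t)}$. Under the tilted law, and given $\theta$, the steps of $\ell_w$ are i.i.d. copies of $\lambda G'y+\lambda^2y^2/2$, with $G'$ an independent standard Gaussian. They have mean at least $\bar\mu$ and second moment $O(\epsilon^2)$. By (19) with $x=1$ and the strong Markov property, this walk visits any unit interval $O(k)$ times on average. Undoing the tilt on each interval $[k+i,k+i+1)$ gives
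$$\sum_t\mathbb E\phi_t\le(M-1)\sum_{i\ge0}e^{-k-i}\,O(k)=O(k).$$

By (20), $\epsilon^2(1+2\epsilon\theta)k/\mu_\theta=2vk+O(1)$. Since $L\epsilon^4=8$, summing (11) over the line proves (a).

(b) Decode to the unique $w$ with $\ell_w(L)\ge2k$, if there is one. Given $\theta$, the true score has mean at least $3k$ and variance $O(k)$, so it fails this test with probability $O(1/k)$. Some wrong index passes with probability at most $(M-1)e^{-2k}\le e^{-k}$. Fano's inequality gives (b).

(c) We construct an estimate of $\theta$. Put
$$H=\lceil k^{3/2}/\zeta\rceil,\qquad t_\pm=\lfloor2vk^2\rfloor\pm H,$$
so that $1\le t_-<t_+\le L$. Let $\mathcal A$ be the event that $|\ell(t)-\bar\mu t|\le\sqrt k/(4\zeta)$ for all $t\le L$. By (20) and Doob's inequality, $\mathbb E\max_t|\ell(t)-\bar\mu t|=O(\sqrt k)$, so $\Pr(\mathcal A^c)=O(\zeta)$. On $\mathcal A$, we have $\ell(t)<k$ for $t\le t_-$, and $\ell(t_+)\ge k$.

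Write $R\approx R'$ if $\mathbb E[|R-R'|\mathbf 1_{\mathcal A}]=O(\zeta\sqrt k)$. The choice $k\ge\gamma^2\zeta^{-6}$ ensures that
$$a\sqrt{H/k}=O(\zeta\sqrt k),\qquad H\epsilon^3=O(1/\zeta)=O(\zeta\sqrt k). \tag{21}$$

*The switching time.* Let
$$\tau=\sum_{t_-<t\le t_+}\chi_t,\qquad\Delta=\max_{t_-\le t\le t_+}|\ell(t)-\ell(t_-)-\bar\mu(t-t_-)|.$$
Doob's inequality gives $\mathbb E\Delta=O(\sqrt{H/k}+H\epsilon^3)$. The variable $\tau$ counts the integers $i\in[0,2H)$ with $\ell(t_-+i)<k$. Put $z=k-\ell(t_-)$. An integer $i$ is counted if $\bar\mu i<z-\Delta$, and is not counted if $\bar\mu i\ge z+\Delta$. On $\mathcal A$ we have $0<z\le2H\bar\mu+\Delta$, so $|\bar\mu\tau-z|\le\Delta+\bar\mu$. By (21),
$$\ell(t_-)+\bar\mu\tau\approx k. \tag{22}$$

*The score before switching.* Subtract $\lambda G_tZ_{1,t}+\mu_\theta$ from each step of $\ell$. Given $\theta$, the remainders are i.i.d. and centered. Their variance is $O(\epsilon^2\zeta^2)$, because $\mathbb E(\nu-Z_1)^2=v-1\le3\zeta^2$ and $\epsilon\le\zeta$. Also,
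$$2\epsilon\bar\mu t_-=\lambda\epsilon^2t_-=2\sqrt k+O(1/\zeta). \tag{23}$$
With (20), this gives
$$\ell(t_-)\approx\bar\mu t_-+2\theta\sqrt k+\lambda\sum_{t\le t_-}G_tZ_{1,t}. \tag{24}$$

*The destination's statistics.* From $(Y^N,\Omega,U)$, the destination computes in every slot
$$Y^*=\rho_z\Big(Y-(1+b)\beta G_0-\frac1a\sum_{i\ge0}A_i\Big)=Z_1+\frac{\rho_z}a\sum_{i\ge1}(B_i+bF_i).$$
Conditioning on the history shows that, on our line,
$$G_tY_t^*=G_tZ_{1,t}+\frac{\rho_z}a\big(\epsilon^2\theta+\epsilon b_t(1-\chi_t)\big)+e_t, \tag{25}$$
where the $e_t$ are martingale differences with $\mathbb Ee_t^2=O(m\epsilon^2)=O(\zeta^2)$. Define
$$T_1=\lambda\sum_{t\le t_-}G_tY_t^*,\qquad T_2=\bar\mu\sum_{t_-<t\le t_+}\frac{\rho_za}{\epsilon b_t}G_tY_t^*.$$

On $\mathcal A$ we have $\chi_t=1$ for $t\le t_-$, so (23) and (25) give
$$T_1\approx\lambda\sum_{t\le t_-}G_tZ_{1,t}+\frac{2\rho_z}a\theta\sqrt k.$$
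In $T_2$, the terms in $\theta$ total $O(H\epsilon^3)$. The martingale differences $G_tZ_{1,t}+e_t$ contribute $O(a\sqrt{H/k})$ in root mean square. By (21), $T_2\approx\bar\mu(2H-\tau)$.

Combining these two relations with (22) and (24) yields
$$k-\bar\mu t_+-T_1+T_2\approx2(1-\rho_z/a)\,\theta\sqrt k.$$
The left side is known to the destination, and $1-\rho_z/a\ge1-\gamma_0^{-1/2}>0$. Divide it by $2(1-\rho_z/a)\sqrt k$ and clip the result to $[-1,1]$. Since $\Pr(\mathcal A^c)=O(\zeta)$, the resulting estimate $\hat\theta$ satisfies $\mathbb E|\hat\theta-\theta|=O(\zeta)$. The Laplace law maximizes entropy for a given mean absolute value, so
$$I(\theta;Y^N|\Omega,U)\ge\ln2-\ln\big(2e\,\mathbb E|\hat\theta-\theta|\big)\ge\ln(1/\zeta)-O(1).\qquad∎$$
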